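# The Optimal Efficiency of Benchmarking with Partial Rebuilds Is Uncomputable, Even within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benchmark experiment repeats non-deterministic steps whose costs differ widely. When the steps form a chain, a square-root formula turns their costs and variances into optimal repetition counts, independently of the time budget. Real builds form acyclic graphs whose intermediate products can be kept and recombined. The efficiency attainable on such a graph is measured by $K$, the infimum of cost times variance over all designs for estimating the mean. For normal effects of known variance, the narrowest confidence interval that any adaptive experiment can deliver in time $T$ has half-width asymptotically proportional to $\sqrt{K/T}$.

We prove that no algorithm approximates $K$ within any constant factor, or outputs a design within any constant factor of $K$. This holds even if all costs and variances are known rationals and every random effect involves at most two steps. The proof combines the undecidability theorem behind the refutation of the Aldous–Lyons conjecture with a new parallel repetition theorem for partitions. The number two cannot be lowered. If steps do not interact, or if each step feeds at most one other, an explicit design comes within 4.1% of $K$.

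## 1. Introduction

Measuring a performance change takes machine time, much of it spent building the system under test. Builds are non-deterministic, so a credible experiment must repeat them. They are also slow, so an efficient experiment must reuse them.

Kalibera and Jones [2020] resolve this trade-off for nested experiments, in which measurements belong to executions and executions belong to binaries. From the cost and variance of each level they compute a unit of experimentation, which is then repeated for as long as time allows. They also suggest that rebuilding only part of a system, such as its runtime, compiler or class libraries, might save time. They leave this untried.

Partial rebuilds replace the chain of levels by a dependency graph. We ask whether some procedure, however slow, can compute a good unit of experimentation for every graph. We show that none can.

This paper makes three contributions.

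1. **Impossibility of Planning.** The optimal product of cost and variance cannot be computed within any constant factor, and neither can a design that attains it within such a factor. Interactions between pairs of steps suffice for this.
2. **A Repetition Theorem.** If every finite system of partitions violates given size constraints at a fixed positive fraction of its points, then a computable power of the constraints forces an arbitrarily large loss of efficiency. This holds even for estimators with negative weights, and it is the main technical step.
3. **Planning in Two Tractable Cases.** On any graph without interactions, and on trees directed towards the measurement with any interactions, a convex program yields a design within 4.1% of optimal. Here we adapt a rounding method from inventory theory.

## 2. Background: Current Planning Methods

### 2.1 Nested Experiments

Suppose that level $i$ costs $c_i$ per repetition, contributes variance $\sigma_i^2$, and is performed $N_i$ times in total. For a balanced experiment, cost times variance is

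$$\Big(\sum_i c_iN_i\Big)\Big(\sum_i \sigma_i^2/N_i\Big)\ \ge\ \Big(\sum_i\sigma_i\sqrt{c_i}\Big)^2,$$

with equality when $N_i\propto\sigma_i/\sqrt{c_i}$. The ratios of consecutive $N_i$ are the repetition counts of Kalibera and Jones [2013; 2020]. The same allocation is classical in multi-stage sampling [Cochran 1977]. The counts do not depend on the budget, which is what makes the plan reusable.

### 2.2 What Nesting Leaves Out

A runtime and a library may be built independently. Ten builds of each then give a hundred systems for the price of twenty builds. The extra combinations are useful when the two builds interact, for example through their relative placement in memory. With more components, many such combinations have to be arranged at once.

### 2.3 Related Efforts

Describing random effects by partitions is standard in experimental design [Tjur 1984]. Kuntz et al. [2022] study the variance saved by recombining independently sampled components. Several design problems with a given budget are NP-hard [Ko et al. 1995; Černý and Hladík 2012], but these are finite searches. We know of no earlier uncomputability result for the design of experiments with random effects.

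Partitions can encode groups [Matúš 1999], and such encodings make exact questions about entropy undecidable [Kühne and Yashfe 2022; Li 2023; Yashfe 2025]. Ruling out approximation requires a computable gap between the two possible answers. We obtain a small gap from Bowen et al. [2024; 2025], who build on $\mathrm{MIP}^*=\mathrm{RE}$ [Ji et al. 2020].

Enlarging a gap by taking products is the idea of parallel repetition [Raz 1998]. Theorems about games do not apply directly to cost times variance, so we prove one that does. One step adapts the observation that conditioning on random coordinates removes most pairwise dependence [Montanari 2008; Raghavendra and Tan 2012].

## 3. How to Pose the Problem

A *build graph* is a finite directed acyclic graph of *steps* with a single sink, the measurement. An edge $u\to v$ means that $v$ uses the output of $u$. Performing step $v$ once costs $c_v>0$.

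For a partition $P$, we write $|P|$ for its number of classes and $P(x)$ for the class of $x$. We write $P\wedge P'$ for the coarsest common refinement.

A *design* $D$ is a finite nonempty set $\Omega$ of measurements, with a partition $P_v$ of $\Omega$ for each step $v$. A class of $P_v$ consists of the measurements that share one output of $v$. Sharing an output means sharing everything it was built from, so $P_v$ must refine $P_u$ whenever $u\to v$. The partition of the sink consists of singletons. The cost of the design is

$$\operatorname{cost}(D)=\sum_v c_v|P_v|.$$

Each nonempty set $U$ of steps has a variance $\sigma_U^2\ge0$, and these are not all zero. With $P_U=\bigwedge_{v\in U}P_v$, the measured times are

$$Y_x=\mu+\sum_U \xi_{U,P_U(x)}\qquad(x\in\Omega).$$

The effects $\xi_{U,B}$ are uncorrelated, with mean zero and variance $\sigma_U^2$. Effects with $|U|\ge2$ are *interactions*. This form holds whenever each performance of a step draws an independent seed and the time is a square-integrable function of the seeds, by the decomposition of Hoeffding [1948].

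A linear unbiased estimator of $\mu$ has real weights $w(x)$ that sum to one. Put $w(B)=\sum_{x\in B}w(x)$ and $\|w\|_P^2=\sum_{B\in P}w(B)^2$. The least variance of such an estimator is

$$\operatorname{var}(D)=\min_w\sum_U\sigma_U^2\|w\|_{P_U}^2 .$$

An *instance* is a build graph with rational costs and variances. Its *efficiency constant* is

$$K=\inf_D\ \operatorname{cost}(D)\operatorname{var}(D).$$

It is positive, because $\operatorname{cost}(D)\ge c_{\rm sink}|\Omega|$ and $\|w\|_P^2\ge1/|P|\ge1/|\Omega|$.

The constant also governs nonlinear estimators and *adaptive* experiments. These extend their design one measurement at a time, using earlier results to decide what to rebuild.

**Proposition 3.1.** *Suppose that the effects are independent and normal with known variances. Fix $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$ normal quantile. Let $h(T)$ be the infimum of the $h$ for which some adaptive experiment, always costing at most $T$, returns an interval of half-width $h$ with coverage at least $1-\alpha$ for every $\mu\in\mathbb R$. Then*

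$$h(T)\ge z\sqrt{K/T},\qquad \lim_{T\to\infty}h(T)\sqrt T=z\sqrt K .$$

Planning for a ratio of two means contains this problem as the special case in which the baseline mean is known.

## 4. Outline of the Results

**Theorem 4.1.** *There is an algorithm that, given a Turing machine $M$ and an integer $A\ge2$, outputs an instance with $\sigma_U^2=0$ for all $|U|>2$ such that:*

- *if $M$ halts, then $K=1$, and the plain mean of some design attains this value;*
- *if $M$ does not halt, then $K\ge A$.*

**Corollary 4.2.** *Fix any integer $A\ge2$. No algorithm performs any of the following tasks on all instances whose effects involve at most two steps:*

1. *output a number between $K/A$ and $AK$;*
2. *output a design with $\operatorname{cost}(D)\operatorname{var}(D)\le AK$;*
3. *output an upper bound on the cost of the cheapest such design.*

For one given budget, the best design can be found by exhaustive search. The corollary concerns plans that, like those of Kalibera and Jones, are meant to remain good as the budget grows.

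The positive result covers two cases:

- **(a)** the graph is arbitrary and there are no interactions;
- **(b)** every step has at most one outgoing edge, and the interactions are arbitrary.

In case (a), put $\ell(\{v\})=v$. In case (b), let $\ell(U)$ be the first step common to the paths from the members of $U$ to the sink, where each path includes its starting step. Define $s_v=\sum_{U:\ell(U)=v}\sigma_U^2$ and

$$K_0=\inf\Big\{\Big(\sum_vc_vN_v\Big)\Big(\sum_v s_v/N_v\Big):\ N_v>0,\ \ N_u\le N_v\text{ whenever }u\to v\Big\}.\tag{1}$$

This program is convex in the variables $\log N_v$. Logarithms are natural unless marked otherwise.

**Theorem 4.3.** *In cases (a) and (b),*

$$K_0\le K\le \frac{K_0}{2(\log2)^2}<1.041\,K_0 .$$

*Any feasible point of (1) can be rounded to an explicit design whose plain mean has cost times variance at most $1/(2(\log 2)^2)$ times the value of that point.*

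Section 5 describes this design. Section 6 contains all the proofs.

## 5. For Practitioners: Planning in the Tractable Cases

**Numbers of repetitions.** Solve (1) to the desired accuracy. For $\theta\in[0,1)$, round the solution to

$$N_v'=2^{\,\theta+\lfloor \log_2N_v+1/2-\theta\rfloor}.$$

Keep the $\theta$ that gives the smallest objective. The objective is piecewise constant in $\theta$, with at most one jump per step. Put $m_v=N'_{\rm sink}/N'_v$, the number of measurements that will share each output of $v$. The $m_v$ are powers of two, and $m_v$ divides $m_u$ whenever $u\to v$.

**Arranging the builds.** In case (a), take $\max_v m_v$ measurements in sequence, and perform step $v$ afresh for every $m_v$ of them.

In case (b), put $n_u=m_u/m_v$ for each edge $u\to v$, and $n_{\rm sink}=1$. Let $\Omega=\prod_u\{1,\dots,n_u\}$. Two measurements share an output of $u$ when they differ only in coordinates on the path from $u$ to the sink.

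**Summarizing the results.** Run independent copies of the design and average each copy. These averages are independent and identically distributed. They can therefore serve as the top-level means in the asymptotic intervals of Kalibera and Jones, including the interval for a ratio.

**Example.** A runtime and a library are built independently. Each costs 100 and has variance 1, and their interaction has variance 24. A measurement costs 1 and has variance 1. Then $K_0=(10+10+5)^2=625$. No rounding is needed here: crossing 50 runtimes with 50 libraries costs 12500 and gives variance $0.05$. If either build is nested in the other, cost times variance is at least $(10+50+1)^2=3721$, almost six times as much.

## 6. For Scientists: The Proofs

### 6.1 Width of Confidence Intervals

*Proof of Proposition 3.1.* For a fixed design $D$, the best linear estimator is $N(\mu,\operatorname{var}(D))$. By optimality it is uncorrelated with, and hence independent of, the differences $Y_x-Y_y$, whose law does not involve $\mu$. Under the prior $\mu\sim N(0,\rho^2)$, the posterior is therefore normal with precision

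$$\rho^{-2}+1/\operatorname{var}(D)\ \le\ \rho^{-2}+\operatorname{cost}(D)/K .$$

Adaptive choices depend on $\mu$ only through earlier measurements. So the posterior after an adaptive experiment is the same as if its final design had been fixed in advance. The coverage averaged over the prior is thus at most $2\Phi\big(h\sqrt{\rho^{-2}+T/K}\big)-1$. Letting $\rho\to\infty$ gives the lower bound.

For the limit, average $\lfloor T/\operatorname{cost}(D)\rfloor$ independent copies of a design whose cost times variance is arbitrarily close to $K$. ∎

### 6.2 Derivation of the Planning Rule

The rounding argument is due to Roundy [1986]. Programs of the form (1) arise in lot sizing [Maxwell and Muckstadt 1985].

*Proof of Theorem 4.3.* In any design, $N_v=|P_v|$ is feasible for (1). Since $P_{\ell(U)}$ refines $P_U$, we have $\|w\|_{P_U}^2\ge1/N_{\ell(U)}$. Hence $K\ge K_0$.

Now take a feasible $N$ and round it with a uniformly random $\theta$. Rounding preserves the order constraints, and $\log_2(N_v'/N_v)$ is uniform on $[-1/2,1/2]$. Therefore

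$$E(N'_v/N_v)=E(N_v/N'_v)=\frac1{\sqrt2\log2}.$$

Let $X_1,X_2$ be the ratios by which rounding changes the two factors in (1). Both have this same mean. So for some $\theta$,

$$X_1X_2\le\Big(\frac{X_1+X_2}{2}\Big)^2\le\frac1{2(\log 2)^2}.$$

In the designs of Section 5, every class of $P_v$ has size $m_v$. In case (b) we also have $P_U=P_{\ell(U)}$, because the paths from the members of $U$ intersect in the path from $\ell(U)$. In both cases the cost is $|\Omega|\sum_v c_v/m_v$, and the plain mean has variance $\sum_v s_vm_v/|\Omega|$. Their product is the objective at $N'$. ∎

### 6.3 An Undecidable Problem about Permutations

We now turn to Theorem 4.1, starting with the one deep result that we import.

A *rule set* consists of a finite set $S=S_1\cup\dots\cup S_r$ and, for each $e\le r$, a family $\mathcal A_e$ of subspaces of $\mathbb F_2^{S_e}$. An *assignment* is a family $(\pi_s)_{s\in S}$ of permutations of a finite nonempty set $X$. A point $x\in X$ is *valid* if the following hold for every $e$:

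- on the orbit of $x$ under $\{\pi_s:s\in S_e\}$, these permutations commute and square to the identity;
- the stabilizer of $x$ in the resulting action of $\mathbb F_2^{S_e}$ belongs to $\mathcal A_e$.

**Lemma 6.1 (Bowen, Chapman, Lubotzky and Vidick; Bowen, Chapman and Vidick).** *From a Turing machine $M$ one can compute a rule set and a rational $\lambda\in(0,1]$ with the following property. If $M$ halts, some assignment has only valid points. Otherwise, at least a fraction $\lambda$ of the points of every assignment are invalid.*

This restates their results, as follows. Take the tailored game of Bowen et al. [2025, Theorem 1.1] and its associated subgroup test [Bowen et al. 2024, Definition 7.1]. The test has one challenge for each edge $e$ of the game. That challenge involves only the variables at the two ends of $e$ and a distinguished generator $\mathsf J$. Let $S_e$ be this set of generators. Let $\mathcal A_e$ contain the subspaces whose preimages in the free group on $S_e$ pass the challenge. Then the stabilizer of a valid point passes every challenge.

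If $M$ halts, the game has a perfect $Z$-aligned permutation strategy that commutes along edges. Its permutations square to the identity and commute within each $S_e$. It passes the test by the completeness part of Bowen et al. [2024, Theorem 7.3], so all its points are valid. If $M$ does not halt, the game has synchronous quantum value at most $1/2$. The soundness part of the same theorem then bounds the value of every finite action by $1-\lambda$, with $\lambda$ computable from the game.

### 6.4 From Permutations to Partitions

Costs and variances can reward only the sizes of classes. We therefore express the rules through sizes alone.

A *pattern* consists of:

- a finite partially ordered set $J$ with least element $0$;
- positive integers $k_a$ for $a\in J$, with $k_0=1$;
- a symmetric set of *separated* pairs of distinct elements, containing $(a,0)$ for every $a\ne0$.

A *layout* is a finite nonempty set with partitions $(P_a)_{a\in J}$, where $P_0$ consists of singletons and $P_a$ refines $P_b$ whenever $a\le b$. A point $x$ is *good* if $|P_a(x)|=k_a$ for all $a$ and $P_a(x)\cap P_b(x)=\{x\}$ for all separated pairs $(a,b)$. Otherwise it is *bad*.

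A pattern is *perfect* if some layout has no bad point. It is *$\beta$-defective* if at least a fraction $\beta$ of the points of every layout are bad.

**Lemma 6.2.** *From $M$ one can compute a pattern and a rational $\beta\in(0,1]$ such that the pattern is perfect if $M$ halts and $\beta$-defective otherwise.*

*Proof.* Take the rule set of Lemma 6.1. Put $n=|S|$, $d=n+3$ and $G=\mathbb F_2^d$. Fix subspaces $H_0\subset H\subset G$ of dimensions $n+1$ and $n+2$.

*Construction.* The nonzero elements of $J$ are *matchings* ($k=2$), *squares* ($k=4$) and *blocks* ($k=2^d$). Start with matchings $g_*$ and $g_s$ for $s\in S$. For each $e$, add a block $Q_e$ above $g_*$ and above the $g_s$ with $s\in S_e$.

All further elements are created separately for each $e$ and placed below $Q_e$. To *tie* two or three matchings means to declare them pairwise separated and add a square above them.

1. Add a matching $f_u$ for each nonzero $u\in G$. Tie $f_u,f_{u'},f_{u+u'}$ for all distinct nonzero $u,u'$.
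2. To make a matching $g$ a *variable with list* $L\subseteq H\setminus\{0\}$, tie it to each $f_u$ with $u\notin H$, and separate it from each $f_h$ with $h\in H\setminus(L\cup\{0\})$. Make $g_*$ and the $g_s$, $s\in S_e$, variables with list $H_0\setminus\{0\}$.
3. Call a tuple $(h_*,(h_s)_{s\in S_e})$ of elements of $H_0\setminus\{0\}$ *forbidden* if the kernel of
$$\mathbb F_2^{S_e}\to G,\qquad \gamma\mapsto\sum_s\gamma_s(h_s+h_*)\tag{2}$$
is not in $\mathcal A_e$. Number the variables of step 2 as $g_1,\dots,g_p$, where $p\le n+1$, and fix distinct $h_1',\dots,h_p'\in H\setminus H_0$. For each forbidden tuple $(h_1,\dots,h_p)$, add new variables $y_0,\dots,y_p$. For $i\ge1$, give $y_i$ the list $\{h_i,h_i'\}$ and separate it from $g_i$ and $y_0$. Give $y_0$ the list $\{h_1',\dots,h_p'\}$.

*What one block enforces.* Consider a class $B$ of the partition for $Q_e$ that has only good points. Each matching below $Q_e$ acts on $B$ as an involution without fixed points. The three such involutions of a four-element set are the nonidentity elements of a Klein four-group. Hence two tied matchings commute on $B$, and three tied matchings multiply to the identity.

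Step 1 thus makes $u\mapsto f_u$, with $f_0$ the identity, a free action of $G$ on $B$. It is transitive because $|B|=|G|$. A variable commutes with the $f_u$ for $u\notin H$, and these generate the action. A permutation that commutes with a simply transitive abelian action belongs to that action. So the variable equals some $f_h$ on $B$. The separations force $h$, which we call its *value*, into its list. Separated variables have different values.

The values of $g_1,\dots,g_p$ cannot form a forbidden tuple. If they did, each $y_i$ for that tuple would have value $h_i'$, leaving no value for $y_0$.

Conversely, take any simply transitive action of $G$ on a set $B$, and any values of the $g_i$ in $H_0\setminus\{0\}$ that are not forbidden. For each forbidden tuple, choose an $i$ such that $g_i$ does not have value $h_i$. Give $y_i$ the value $h_i$, give $y_0$ the value $h_i'$, and give every other $y_j$ the value $h_j'$. Let the classes of each square be the orbits of its tied matchings. All requirements below $Q_e$ then hold on $B$.

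*If $M$ halts.* Take an assignment on $X$ with only valid points. On $X\times\mathbb F_2\times G$ define

$$g_*(x,j,u)=(x,j+1,u),\qquad g_s(x,j,u)=(\pi_sx,j+1,u).$$

These are involutions without fixed points. Fix $e$. On each of their orbits $O\subseteq X\times\mathbb F_2$, the maps $g_*$ and $g_s$, $s\in S_e$, generate a simply transitive action of $\mathbb F_2^{d'}$ for some $d'\le n+1$.

Choose a subspace $G'\subseteq G$ of dimension $d-d'$. Take the products of $O$ with the cosets of $G'$ as classes for $Q_e$. Each carries a simply transitive action of $\mathbb F_2^{d'}\times G'$. Identify this group with $G$ so that the first factor lies in $H_0$.

Since $g_sg_*$ acts as $\pi_s$, the kernel of (2) is the stabilizer of a valid point. So the values are not forbidden, and the converse above completes a layout with no bad point.

*If $M$ does not halt.* Take any layout. Let each matching swap the points within its classes of size two and fix all other points. Put $\pi_s=g_sg_*$.

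Suppose that, for every $e$, the $Q_e$-class of $x$ has only good points. On that class the $\pi_s$, $s\in S_e$, act as translations by $h_s+h_*$, and the stabilizer of $x$ is the kernel of (2). Hence $x$ is valid.

A $Q_e$-class either has size $2^d$ or consists entirely of bad points. So the number of invalid points is at most $r2^d$ times the number of bad points. We may take $\beta=\lambda/(r2^d)$. ∎

### 6.5 A Repetition Theorem for Partitions

Fix a pattern. A *test* is a separated pair or a pair $(a,a)$. Let $\mathcal T$ be the set of tests, let $q=|\mathcal T|$, and let $o=(0,0)$. Put $\hat\tau=a$ if $\tau=(a,a)$, and $\hat\tau=0$ otherwise. Put $k_\tau=k_{\hat\tau}$. Replacing either entry of a test by $0$ gives a test with $k_\tau=1$.

Order $J^t$ coordinatewise, and write $\tau\in\mathcal T^t$ as $(a,b)$ with $a,b\in J^t$. Define $\hat\tau$ coordinatewise, and define $k_a$ and $k_\tau$ as products over the coordinates. For a set $I$ of coordinates, $a^I$ denotes $a$ with those coordinates replaced by $0$, and $\tau^I=(a^I,b^I)$. We abbreviate the superscript $\{i\}$ to $i$.

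A *$t$-system* is a finite nonempty set with two families of partitions, $(P_a)$ and $(P'_a)$, indexed by $J^t$. In each family, smaller indices give finer partitions. For $\tau=(a,b)$, put $R_\tau=P_a\wedge P'_b$. With $\tau$ uniform on $\mathcal T^t$ and weights $w$ that sum to one, define

$$C=E\big[k_\tau|R_\tau|\big],\qquad V=E\big[\|w\|_{R_\tau}^2/k_\tau\big].$$

Let $\kappa_t$ be the infimum of $CV$ over all $t$-systems and all real weights. Let $\kappa_t^+$ be the infimum over strictly positive weights. Put $\Lambda(\tau)=\sum_{B\in R_\tau}|w(B)|$, which is at least one. Two applications of the Cauchy–Schwarz inequality give

$$1\le E\Lambda(\tau)\le E\big[|R_\tau|^{1/2}\|w\|_{R_\tau}\big]\le\sqrt{CV}.\tag{3}$$

**Theorem 6.3.** *From a pattern, a rational $\beta\in(0,1]$ and an integer $A\ge1$, one can compute $t$ such that $\kappa_t\ge A$ if the pattern is $\beta$-defective.*

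We use two operations on systems. Fixing all but $m$ coordinates of $\tau$ gives an $m$-system. Also, all partitions of a system are coarser than $R_{(o,\dots,o)}$, so we may *collapse* the classes of that partition to points and add their weights.

The proof has four lemmas. The first turns defectiveness into a statement about weighted points.

**Lemma 6.4.** *Let the pattern be $\beta$-defective, and put $\delta=\beta/\big(2q(1+\max_{a\in J}k_a)^2\big)$. Let $\nu$ be a strictly positive probability distribution on a 1-system. For $x\sim\nu$ and an independent uniform test $\tau$,*

$$E\left|\log\frac{\nu(R_\tau(x))}{k_\tau\,\nu(R_o(x))}\right|\ge\delta .$$

*Proof.* Collapse $R_o$. For $\theta>0$, let $\Omega_\theta=\{x:\nu(x)>\theta\}$ and $n_B(\theta)=|B\cap\Omega_\theta|$. The partitions $R_{(a,a)}$ make each nonempty $\Omega_\theta$ a layout.

For a separated pair $(a,b)$, the partition $R_{(a,a)}\wedge R_{(b,b)}$ refines $R_{(a,b)}$. So each bad point of $\Omega_\theta$ lies, for some $\tau$, in a class $B\in R_\tau$ with $n_B(\theta)\ne k_\tau$. Since $\int_0^\infty|\Omega_\theta|\,d\theta=1$,

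$$\beta\le\sum_\tau\sum_{B\in R_\tau}\int_0^\infty n_B\,\mathbf 1[n_B\ne k_\tau]\,d\theta.\tag{4}$$

Fix $\tau$ and $B$. Put $k=k_\tau$, $u=\nu(B)/k$ and

$$\Delta_B=\sum_{x\in B}\nu(x)\Big|\log\frac u{\nu(x)}\Big|,\qquad p_1=\int_u^\infty n_B\,d\theta,\qquad p_2=\int_0^u(n_B-k)_+\,d\theta.$$

Here $p_1=\sum_{x\in B}(\nu(x)-u)_+$. The quantity $p_2$ is the mass of $B$ outside its $k$ heaviest points, and each point counted there has mass at most $ku/(k+1)$. The inequalities $y-u\le y\log(y/u)$ and $\log(1+1/k)\ge1/(k+1)$ give

$$p_1+p_2/(k+1)\le\Delta_B.$$

From $\int_0^\infty n_B\,d\theta=ku$ we get $\int_0^u(k-n_B)\,d\theta=p_1$, and hence $\int_0^u|n_B-k|\,d\theta=p_1+2p_2$. For integers $n\ge0$ we have $n\mathbf 1[n\ne k]\le(k+1)|n-k|$. So the integral in (4) is at most

$$p_1+(k+1)(p_1+2p_2)\le2(k+1)^2\Delta_B.$$

The expectation in the lemma equals $q^{-1}\sum_\tau\sum_B\Delta_B$, and the claim follows. ∎

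The second lemma says that changing a few randomly placed coordinates is hard to detect.

**Lemma 6.5.** *Let $\tau$ be uniform on $\mathcal T^t$, and let $I$ be an independent uniform set of $m\le t$ coordinates. Suppose that $\tau'\in\mathcal T^t$ agrees with $\tau$ outside $I$ and that, given $I$, its coordinates inside $I$ are independent of those outside. Then every $f:\mathcal T^t\to\mathbb R$ satisfies*

$$|Ef(\tau')-Ef(\tau)|\le\eta\sqrt{\operatorname{var}f(\tau)},\qquad \eta=m\,q^{m/2}/\sqrt t.$$

*Proof.* Given $I$, let $\psi_I$ be the density of $\tau'$ with respect to the uniform law. It depends only on the coordinates in $I$, has mean one, and is at most $q^m$. Thus $E\psi_I\psi_{I'}$ equals one for disjoint $I,I'$ and is at most $q^m$ otherwise. Two independent sets intersect with probability at most $m^2/t$. The density $E_I\psi_I$ of $\tau'$ therefore has variance at most $\eta^2$. Apply the Cauchy–Schwarz inequality. ∎

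The third lemma is the core of the argument. If $CV$ stays bounded, the logarithmic errors in a few random coordinates nearly add up. Their sum has bounded variance, so a typical coordinate has almost no error. This contradicts Lemma 6.4.

**Lemma 6.6.** *From a pattern, $\beta$ and $A$, one can compute $t$ such that $\kappa_t^+\ge A$ if the pattern is $\beta$-defective.*

*Proof.* Take $\delta$ from Lemma 6.4. Choose $m$, and then $t\ge m$, so that $\varepsilon=\eta\sqrt A$ satisfies

$$2\sqrt{qA/m}+14\sqrt\varepsilon<\delta.\tag{5}$$

In particular $\varepsilon<1$. Take a $t$-system with positive weights $\nu$. Let $x\sim\nu$ be independent of all other choices, and put

$$Z(\tau)=\log\frac{\nu(R_\tau(x))}{k_\tau}.$$

For uniform $\tau$ we have $C=Ee^{-Z}$ and $V=Ee^{Z}$. With $Z'$ an independent copy of $Z$,

$$CV=E\cosh(Z-Z')\ge1+\operatorname{var}Z.$$

It suffices to derive a contradiction from $\operatorname{var}Z\le A$. Under this assumption, the function $\tau\mapsto E_xZ(\tau)$ also has variance at most $A$. So every $\tau'$ as in Lemma 6.5 satisfies

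$$|EZ(\tau')-EZ(\tau)|\le\varepsilon.\tag{6}$$

Choose $\tau=(a,b)$ and $I$ as in that lemma. Choose $i$ uniformly in $I$, and put $L=I\setminus\{i\}$.

*Step 1: errors nearly add.* We show that

$$\Gamma=Z(\tau)-Z(\tau^i)-Z(\tau^L)+Z(\tau^I)\quad\text{satisfies}\quad E|\Gamma|\le14\sqrt\varepsilon.\tag{7}$$

Consider first

$$\iota=Z(a,b)-Z(a^i,b)-Z(a,b^L)+Z(a^i,b^L).$$

The factors $k$ cancel in this expression. The partitions $R_1=R_{(a^i,b)}$ and $R_2=R_{(a,b^L)}$ refine $R_\tau$, and $R_1\wedge R_2=R_{(a^i,b^L)}$. Hence

$$E_xe^{-\iota}=\sum_{B\in R_\tau}\ \sum_{\substack{B_1\in R_1,\ B_2\in R_2\\ \emptyset\ne B_1\cap B_2\subseteq B}}\frac{\nu(B_1)\nu(B_2)}{\nu(B)}\le\sum_{B\in R_\tau}\nu(B)=1.$$

By (6), $E\iota\le3\varepsilon$. Write $y_-=\max(-y,0)$. The inequality $e^{-y}-1+y\ge y_-^2/2$ gives $E\iota_-^2\le6\varepsilon$. Therefore

$$E|\iota|=E\iota+2E\iota_-\le3\varepsilon+2\sqrt{6\varepsilon}.$$

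Now $\Gamma=\iota+e_1+e_2-e_3$, where

$$e_1=Z(a^i,b)-Z(\tau^i),\qquad e_2=Z(a,b^L)-Z(\tau^L),\qquad e_3=Z(a^i,b^L)-Z(\tau^I).$$

In each difference, the two tests have the same $k$ and the second partition refines the first. Thus $e_j\ge0$, and (6) gives $Ee_j\le2\varepsilon$. So $E|\Gamma|\le9\varepsilon+2\sqrt{6\varepsilon}$, which proves (7).

*Step 2: one coordinate contributes little.* Let $\omega$ consist of $x$, $I$ and the coordinates of $\tau$ outside $I$. For $j\in I$ and $s\in\mathcal T$, put $\varphi_j(s)=E[Z(\tau)\mid\omega,\tau_j=s]$. Given $\omega$, the coordinates in $I$ are independent, so orthogonality gives

$$\sum_{j\in I}\operatorname{var}(\varphi_j(\tau_j)\mid\omega)\le\operatorname{var}(Z(\tau)\mid\omega).$$

The right side has mean at most $A$. The term with the random index $i$ therefore has mean at most $A/m$. A function on $q$ equally likely points lies everywhere within $\sqrt q$ standard deviations of its mean. Hence

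$$E|\varphi_i(\tau_i)-\varphi_i(o)|\le2\sqrt{qA/m}.\tag{8}$$

*Step 3: the contradiction.* Put $W=Z(\tau^L)-Z(\tau^I)$, which is a function of $(\omega,i,\tau_i)$. Since $W=Z(\tau)-Z(\tau^i)-\Gamma$, taking conditional expectations gives

$$W=\varphi_i(\tau_i)-\varphi_i(o)-E[\Gamma\mid\omega,i,\tau_i].$$

By (5), (7) and (8), $E|W|<\delta$.

On the other hand, fix $I$, $i$ and the coordinates outside $I$, and set the coordinates in $L$ to $o$. What remains is a 1-system in coordinate $i$, and $W$ is exactly the logarithm in Lemma 6.4. So $E|W|\ge\delta$, a contradiction. ∎

The best estimator in an unbalanced design can have negative weights. The last lemma shows that further repetition limits their advantage.

**Lemma 6.7.** *Let $m,A\ge1$ and $t\ge144Am^2q^{3m}$. If $\kappa_t<A$, then $\kappa_m^+<144A$.*

*Proof.* Take a $t$-system and real weights $w$ with $CV<A$. Since $(\log y)^2\le y$ for $y\ge1$, inequality (3) gives $\operatorname{var}\log\Lambda(\tau)\le A$. By the triangle inequality,

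$$\zeta=\log\Lambda(\tau^I)-\log\Lambda(\tau)\ge0.$$

Lemma 6.5 gives $E\zeta\le\eta\sqrt A\le1/(12q^m)$.

A *face* $F$ is a choice of $I$ and of the coordinates outside $I$. It contains $q^m$ tests. Let $C_F,V_F,\zeta_F$ be the averages over $F$ of $k_\tau|R_\tau|$, of $\|w\|^2_{R_\tau}/k_\tau$ and of $\zeta$. By averaging, some face satisfies

$$C_F/C+V_F/V+12q^m\zeta_F\le3.$$

Pass to the $m$-system of this face and collapse its finest partition $R_{\tau^I}$. Write $|w|(B)=\sum_{x\in B}|w(x)|$ for the collapsed weights. The total of $|w|$ is $\Lambda_0=\Lambda(\tau^I)\ge1$.

For $\tau\in F$, call a class $B\in R_\tau$ *mixed* if $|w|(B)>2|w(B)|$. The mixed classes of $R_\tau$ have total $|w|$-mass at most

$$2\sum_{B\in R_\tau}\big(|w|(B)-|w(B)|\big)=2\big(\Lambda_0-\Lambda(\tau)\big)\le2\Lambda_0\log\frac{\Lambda_0}{\Lambda(\tau)}.$$

Summed over the face, this is at most $2\Lambda_0q^m\zeta_F\le\Lambda_0/2$.

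Delete all points that lie in a mixed class or have weight zero. The remaining $|w|$-mass is at least $1/2$. Normalize it to a probability distribution $\nu$. No partition gains classes, and each surviving class satisfies $\nu(B)\le2|w|(B)\le4|w(B)|$.

The fixed coordinates multiply all the $k_\tau$ by a common factor, which cancels in the product $C_FV_F$. Hence

$$\kappa_m^+\le16\,C_FV_F\le144\,CV<144A.\qquad∎$$

*Proof of Theorem 6.3.* Use Lemma 6.6 to compute $m$ such that $\kappa_m^+\ge144A$ if the pattern is $\beta$-defective. Take $t=144Am^2q^{3m}$ and apply Lemma 6.7. ∎

### 6.6 Constructing the Build Graph

*Proof of Theorem 4.1.* Compute the pattern and $\beta$ from Lemma 6.2, and then $t$ from Theorem 6.3. Neither computation needs to know whether $M$ halts.

The steps are the elements of $J^t$, with an edge $u\to v$ whenever $u>v$. The only sink is $(0,\dots,0)$. With $\tau=(a,b)$ uniform on $\mathcal T^t$, define

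$$c_v=k_v\Pr(\hat\tau=v),\qquad \sigma_U^2=E\big[\mathbf 1[U=\{a,b\}]/k_\tau\big].$$

These numbers are rational. Each $c_v$ is positive, because $(v,v)\in\mathcal T^t$. Only sets of one or two steps have positive variance.

Any design gives a $t$-system by taking $P'_a=P_a$. The estimator with weights $w$ then has variance exactly $V$. Since $\hat\tau\le a$ and $\hat\tau\le b$, the partition $P_{\hat\tau}$ refines $R_\tau$. Thus

$$\operatorname{cost}(D)=E\big[k_\tau|P_{\hat\tau}|\big]\ge C.$$

It follows that $K\ge\kappa_t$. This is always at least one by (3), and it is at least $A$ if $M$ does not halt.

If $M$ halts, take a layout on a set $\Omega$ with no bad point. Give $\Omega^t$ the product partitions $P_{a_1}\times\dots\times P_{a_t}$. This is a design in which $R_\tau=P_{\hat\tau}$, and all classes of this partition have size $k_\tau$. Its cost is $|\Omega|^t$, and its plain mean has variance $|\Omega|^{-t}$. Hence $K=1$. ∎

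*Proof of Corollary 4.2.* Apply Theorem 4.1 with $A^2+1$ in place of $A$. An algorithm for task 1 would return at most $A$ exactly when $M$ halts, and so would decide the halting problem.

For a given design, $\operatorname{var}(D)$ is computable by rational linear algebra. An algorithm for task 2 would therefore solve task 1.

Finally, $|\Omega|\le\operatorname{cost}(D)/c_{\rm sink}$, so there are only finitely many designs of bounded cost, up to relabelling. An algorithm for task 3, followed by exhaustive search, would solve task 2. ∎

## 7. Conclusion

Optimal planning for nested experiments extends, with a loss of at most 4.1%, to all build graphs without interactions and to all trees directed towards the measurement. It does not extend to general graphs with pairwise interactions, whatever constant loss is tolerated. There, a design that saves a factor of a million may exist and yet be larger than any computable bound in terms of the instance.

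Our hard instances are enormous and artificial, and we do not claim that everyday builds resemble them. They show that any planning method with a constant-factor guarantee must restrict the instances it accepts or take the budget as an input. Which further classes of graphs admit such a guarantee remains open.
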